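\documentclass[final,leqno,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[top=1in,bottom=0.95in,left=0.9in,right=0.9in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\bfD}{\mathbf{D}}
\newcommand{\bfE}{\mathbf{E}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfL}{\mathbf{L}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\bfS}{\mathbf{S}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfz}{\mathbf{0}}
\newcommand{\bfPhi}{\boldsymbol{\Phi}}
\newcommand{\bfPsi}{\boldsymbol{\Psi}}
\newcommand{\cA}{\boldsymbol{\mathcal{A}}}
\newcommand{\cP}{\boldsymbol{\mathcal{P}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\blkdiag}{blkdiag}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

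\title{A comparison proof of the eigenvalue bounds for\\
block diagonal preconditioning of weak-constraint 4D-Var}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inner loop of weak-constraint four-dimensional variational data assimilation can be posed as a saddle point system. For a symmetric positive definite block diagonal preconditioner, Tabeart and Pearson showed that the preconditioned eigenvalues lie in three intervals determined by spectral bounds on the constituent matrices. We give a short proof of their theorem, under the same hypotheses, which replaces the usual analysis of the eigenvector equations by a single comparison. The preconditioner lies between two rescalings of the ideal one, each rescaling produces exactly three distinct eigenvalues, and the min--max principle places every eigenvalue between its two counterparts. The argument also assigns each ordered eigenvalue to an interval, and it narrows the negative interval unless the two spectral bounds for the leading block coincide. An example shows that the six resulting endpoints can be attained simultaneously when any nonsingular approximation of the model term is allowed.
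\end{abstract}

\section{Introduction}

Variational data assimilation estimates the state of a dynamical system by fitting a model trajectory to observations and to a prior. In weak-constraint four-dimensional variational assimilation (4D-Var) the model is allowed to be in error, so the states at all observation times are unknown. Each linearisation of the problem leads to a very large linear system, which can be written in symmetric saddle point form \cite{FG17}. With a symmetric positive definite (SPD) preconditioner this system can be solved by MINRES, and intervals containing the preconditioned eigenvalues then give a bound on the rate of convergence \cite[Chapter 4]{ESW14}.

Tabeart and Pearson \cite[Theorem 1]{TP21} obtained three such intervals for a block diagonal preconditioner in which the covariance matrices and the model term are all approximated. Their proof has two parts. They first quote a general three-interval theorem for saddle point matrices \cite{RW11,Rees10}, and they then estimate the Schur complement constants that appear in it. The analysis of the indefinite eigenvalue problem is contained in the quoted theorem.

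In this paper we prove the whole result, including the quoted part, from the Courant--Fischer theorem and one block determinant. The idea is that \emph{enlarging an SPD preconditioner moves every eigenvalue towards zero}. It is therefore enough to enclose the given preconditioner between two others whose spectra are known. Two rescalings of the ideal preconditioner will do, and their $3+3$ eigenvalues are the endpoints of the three intervals. The ingredients are classical, and our contribution is the short route to the theorem that they provide.

In Section~\ref{sec:background} we set out the problem and discuss earlier arguments. Section~\ref{sec:bounds} contains the theorem and its complete proof. In Section~\ref{sec:sharp} we show that the endpoints produced by the proof can be attained, and we conclude in Section~\ref{sec:conclusions}.

\section{Background}\label{sec:background}

\subsection{The saddle point system and its preconditioner}\label{sec:setting}

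We follow the notation of \cite{TP21}. There are $N+1$ observation times, each with $s$ state variables and $p$ observations, and we put $m=s(N+1)$ and $n=(s+p)(N+1)$. The coefficient matrix and the preconditioner are
\[
\cA=\begin{pmatrix}\bfD&\bfz&\bfL\\ \bfz&\bfR&\bfH\\ \bfL^\top&\bfH^\top&\bfz\end{pmatrix},
\qquad
\cP_D=\begin{pmatrix}\widehat\bfD&\bfz&\bfz\\ \bfz&\widehat\bfR&\bfz\\ \bfz&\bfz&\widehat\bfS\end{pmatrix},
\qquad
\widehat\bfS=\widehat\bfL^\top\bfD^{-1}\widehat\bfL .
\]
The block diagonal matrices $\bfD\in\mathbb{R}^{m\times m}$, $\bfR\in\mathbb{R}^{(n-m)\times(n-m)}$ and $\bfH\in\mathbb{R}^{(n-m)\times m}$ contain, respectively, the background and model error covariances, the observation error covariances, and the linearised observation operators. The model term $\bfL\in\mathbb{R}^{m\times m}$ is block lower bidiagonal, with identities on the diagonal and the negated linearised models $-\bfM_1,\dots,-\bfM_N$ below it. A hat denotes an approximation.

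We assume that $\bfD$, $\widehat\bfD$, $\bfR$, $\widehat\bfR$ are SPD and that $\widehat\bfL$ is nonsingular. With $\bfPhi=\blkdiag(\bfD,\bfR)$, $\widehat\bfPhi=\blkdiag(\widehat\bfD,\widehat\bfR)$ and $\bfPsi=(\bfL^\top\ \ \bfH^\top)$, we have
\[
\cA=\begin{pmatrix}\bfPhi&\bfPsi^\top\\ \bfPsi&\bfz\end{pmatrix},\qquad
\cP_D=\blkdiag(\widehat\bfPhi,\widehat\bfS).
\]
The matrices $\widehat\bfS$, $\widetilde\bfS=\bfL^\top\bfD^{-1}\bfL$ and $\bfS=\bfPsi\bfPhi^{-1}\bfPsi^\top=\widetilde\bfS+\bfH^\top\bfR^{-1}\bfH$ are then SPD. Writing $\lambda(\cdot)$ for the spectrum, we take positive constants such that
\begin{equation}\label{eq:hyp}
\begin{aligned}
\lambda(\widehat\bfD^{-1}\bfD)&\subset[\lambda_\bfD,\Lambda_\bfD],&
\lambda(\widehat\bfR^{-1}\bfR)&\subset[\lambda_\bfR,\Lambda_\bfR],\\
\lambda(\widetilde\bfS^{-1}\bfS)&\subset[\lambda_\bfS,\Lambda_\bfS],&\qquad
\lambda\big((\widehat\bfL^\top\widehat\bfL)^{-1}\bfL^\top\bfL\big)&\subset[\lambda_\bfL,\Lambda_\bfL].
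\end{aligned}
\end{equation}
These are the hypotheses of \cite[Theorem 1]{TP21}. We write $\bfX\preceq\bfY$ when $\bfY-\bfX$ is positive semidefinite. For SPD matrices, $\lambda(\bfY^{-1}\bfX)\subset[a,b]$ is equivalent to $a\bfY\preceq\bfX\preceq b\bfY$.

The only theorem that we quote is the Courant--Fischer theorem \cite[Section 4.2]{HJ13}, applied to $\cP^{-1/2}\cA\cP^{-1/2}$. It states that for symmetric $\cA$ and SPD $\cP$ the eigenvalues $\mu_1(\cP)\le\dots\le\mu_{n+m}(\cP)$ of $\cP^{-1}\cA$ are real and satisfy
\begin{equation}\label{eq:CF}
\mu_j(\cP)=\min_{\dim V=j}\ \max_{\bfz\ne\bfx\in V}\rho_{\cP}(\bfx),
\qquad
\rho_{\cP}(\bfx)=\frac{\bfx^\top\cA\bfx}{\bfx^\top\cP\bfx},
\end{equation}
where $V$ ranges over subspaces of $\mathbb{R}^{n+m}$.

\subsection{Earlier eigenvalue bounds}\label{sec:earlier}

Inclusion intervals for saddle point matrices go back to Rusten and Winther \cite{RuW92}. The three-interval form used in \cite{TP21} is that of Rees and Wathen \cite{RW11,Rees10}. The standard proofs split an eigenvector into two components and estimate the resulting equations according to the position of the eigenvalue.

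The shortest version of this approach that we know is the elimination argument of Bergamaschi and co-authors; see \cite[Lemma 2.1]{BMPP24} and \cite[Theorem 4]{BB26}, where a nonzero $(2,2)$ block is also allowed. In our setting it runs as follows. One sets aside the eigenvalues $\mu$ for which $\mu\widehat\bfPhi-\bfPhi$ is not definite, and for the others one inverts this matrix to eliminate a component of the eigenvector. A lemma, proved for each sign of definiteness, replaces a Rayleigh quotient of the inverse by the reciprocal of a quotient at another vector. This leaves a quadratic equation for $\mu$ whose coefficients depend on the eigenvector, and its roots are then extremised over those coefficients. The resulting bounds involve $\bfPsi\widehat\bfPhi^{-1}\bfPsi^\top$, which must finally be related to $\bfS$. The proof below needs none of these steps. It uses no eigenvector, and it treats all three intervals at once.

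We draw on two known facts. The first is that the ideal preconditioner $\blkdiag(\bfPhi,\bfS)$ gives three distinct eigenvalues \cite{Kuz95,MGW00}; a version with rescaled blocks is contained in \cite[Lemma 3.1]{GLR26}. The second is the monotonicity described in the introduction, which is a form of Ostrowski's quantitative law of inertia \cite{Ost59}. Each takes only a few lines, and we prove both.

Comparison with an ideal preconditioner also has precedents. Vecharynski and Knyazev \cite[Theorem 2.3]{VK13} use the Courant--Fischer theorem to compare an SPD preconditioner with the absolute value of the coefficient matrix. In \cite[Theorem 4]{BMPP25} the coefficient matrix is perturbed until the given preconditioner is ideal for it, and Weyl's inequalities then give additive bounds. Refined estimates for inexact block preconditioners have also been developed by Axelsson and Neytcheva \cite{AN06} and by Notay \cite{Not14}. We make no claim of priority for the narrower negative interval that our proof produces.

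\section{Eigenvalue bounds by comparison}\label{sec:bounds}

Let $\kappa(\bfD)$ be the spectral condition number of $\bfD$, and define
\[
\delta=\min\{\lambda_\bfD,\lambda_\bfR\},\qquad
\Delta=\max\{\Lambda_\bfD,\Lambda_\bfR\},\qquad
\sigma=\frac{\lambda_\bfS\lambda_\bfL}{\kappa(\bfD)},\qquad
\Sigma=\Lambda_\bfS\Lambda_\bfL\,\kappa(\bfD).
\]
In \cite{TP21} the constants $\delta$ and $\Delta$ are called $\lambda_{\bfPhi}$ and $\Lambda_{\bfPhi}$. For $a,c>0$, the roots of $t^2-at-ac$ are
\[
r_\pm(a,c)=\frac{a\pm\sqrt{a^2+4ac}}{2},\qquad\text{and}\qquad r_-(a,c)<0<a<r_+(a,c).
\]
The inclusion \eqref{eq:TP} below is exactly \cite[Theorem 1]{TP21}.

\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:setting}, the eigenvalues of $\cP_D^{-1}\cA$ are real, and in increasing order they satisfy
\begin{equation}\label{eq:ordered}
\mu_j(\cP_D)\in
\begin{cases}
[\,r_-(\Delta,\Sigma),\ r_-(\delta,\sigma)\,]&\text{for } 1\le j\le m,\\
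[\,\delta,\ \Delta\,]&\text{for } m<j\le n,\\
[\,r_+(\delta,\sigma),\ r_+(\Delta,\Sigma)\,]&\text{for } n<j\le n+m.
\end{cases}
\end{equation}
In particular,
\begin{equation}\label{eq:TP}
\begin{aligned}
\lambda(\cP_D^{-1}\cA)\subset{}&
\left[\frac{\delta-\sqrt{\delta^2+4\Delta\Sigma}}{2},\ \frac{\Delta-\sqrt{\Delta^2+4\delta\sigma}}{2}\right]\\
&\cup[\delta,\Delta]\cup
\left[\frac{\delta+\sqrt{\delta^2+4\delta\sigma}}{2},\ \frac{\Delta+\sqrt{\Delta^2+4\Delta\Sigma}}{2}\right].
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
For $a,c>0$, let $\cP_{a,c}=\blkdiag(\bfPhi/a,\ \bfS/c)$.

\smallskip\noindent
\emph{Step 1: two rescaled ideal preconditioners enclose $\cP_D$.}
Let $d_-$ and $d_+$ be the extreme eigenvalues of $\bfD$, so that $\bfI/d_+\preceq\bfD^{-1}\preceq\bfI/d_-$ and $\kappa(\bfD)=d_+/d_-$. By \eqref{eq:hyp} we have $\delta\widehat\bfPhi\preceq\bfPhi\preceq\Delta\widehat\bfPhi$, and
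\[
\sigma\widehat\bfS
\preceq\frac{\lambda_\bfS\lambda_\bfL}{d_+}\widehat\bfL^\top\widehat\bfL
\preceq\frac{\lambda_\bfS}{d_+}\bfL^\top\bfL
\preceq\lambda_\bfS\widetilde\bfS
\preceq\bfS
\preceq\Lambda_\bfS\widetilde\bfS
\preceq\frac{\Lambda_\bfS}{d_-}\bfL^\top\bfL
\preceq\frac{\Lambda_\bfS\Lambda_\bfL}{d_-}\widehat\bfL^\top\widehat\bfL
\preceq\Sigma\widehat\bfS .
\]
Hence $\cP_{\Delta,\Sigma}\preceq\cP_D\preceq\cP_{\delta,\sigma}$.

\smallskip\noindent
\emph{Step 2: each of them gives three eigenvalues.}
Since $\bfS^{-1}\bfPsi\bfPhi^{-1}\bfPsi^\top=\bfI_m$, block elimination shows that, for $t\ne a$,
\[
\det\big(t\bfI-\cP_{a,c}^{-1}\cA\big)
=\det\begin{pmatrix}(t-a)\bfI_n&-a\bfPhi^{-1}\bfPsi^\top\\ -c\,\bfS^{-1}\bfPsi&t\bfI_m\end{pmatrix}
=(t-a)^{n}\Big(t-\frac{ac}{t-a}\Big)^{m}.
\]
The characteristic polynomial is thus $(t-a)^{n-m}(t^2-at-ac)^m$. In increasing order, the eigenvalues are $r_-(a,c)$, $a$ and $r_+(a,c)$, with multiplicities $m$, $n-m$ and $m$.

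\smallskip\noindent
\emph{Step 3: enlarging the preconditioner moves each eigenvalue towards zero.}
If $\cP\preceq\cP'$ are SPD, then $\rho_{\cP'}$ has the same numerator as $\rho_{\cP}$ and a denominator at least as large. Therefore
\[
\min\{\rho_{\cP}(\bfx),0\}\le\rho_{\cP'}(\bfx)\le\max\{\rho_{\cP}(\bfx),0\}\qquad\text{for all }\bfx\ne\bfz .
\]
Apply the min--max in \eqref{eq:CF} to all three terms. The nondecreasing functions $\min\{\cdot,0\}$ and $\max\{\cdot,0\}$ commute with minima and maxima, so $\mu_j(\cP')$ lies between $0$ and $\mu_j(\cP)$, endpoints included.

\smallskip
By Steps 1 and 3, the sequence
\[
0,\qquad \mu_j(\cP_{\delta,\sigma}),\qquad \mu_j(\cP_D),\qquad \mu_j(\cP_{\Delta,\Sigma})
\]
is monotone for every $j$. Inserting the values from Step 2 gives \eqref{eq:ordered}. The two positive intervals are those of \eqref{eq:TP}. The negative interval is contained in that of \eqref{eq:TP}, because $\delta\le\Delta$ and $t\mapsto t-\sqrt{t^2+b}$ is increasing for $b=4\Delta\Sigma$ and for $b=4\delta\sigma$.
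\end{proof}

\begin{remark}
The function in the last line of the proof is strictly increasing. Both negative endpoints in \eqref{eq:ordered} are therefore strictly better than those in \eqref{eq:TP} whenever $\delta<\Delta$.
\end{remark}

\begin{remark}
The chain of inequalities in Step 1 is the Schur complement estimate of \cite{TP21}, written in matrix form. At this point the proof in \cite{TP21} reuses the symbols $\lambda_\bfD$, $\Lambda_\bfD$ for what we call $d_-$, $d_+$; the statement of the theorem is unaffected. The chain is also the only place where the structure of 4D-Var enters. The rest of the proof applies to any SPD $\bfPhi$ and any $\bfPsi$ of full row rank with $m<n$, given SPD approximations satisfying $\delta\widehat\bfPhi\preceq\bfPhi\preceq\Delta\widehat\bfPhi$ and $\sigma\widehat\bfS\preceq\bfS\preceq\Sigma\widehat\bfS$ for positive constants. It therefore also proves the general three-interval theorem quoted in \cite{TP21}.
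\end{remark}

\section{Sharpness of the bounds}\label{sec:sharp}

The proof indicates how to attain the bounds: $\cP_D$ should agree with $\cP_{\Delta,\Sigma}$ on one part of the problem and with $\cP_{\delta,\sigma}$ on another. We now arrange this within the setting of Section~\ref{sec:setting}. Since $\widetilde\bfS\preceq\bfS$, one may always take $\lambda_\bfS\ge1$.

\begin{prop}\label{prop:sharp}
Let $0<\delta\le\Delta$, $1\le\lambda_\bfS\le\Lambda_\bfS$, $0<\lambda_\bfL\le\Lambda_\bfL$ and $\kappa\ge1$. For every $N$ there is a problem with $s=p=2$ and $\kappa(\bfD)=\kappa$, satisfying the assumptions of Section~\ref{sec:setting} with $\lambda_\bfD=\lambda_\bfR=\delta$ and $\Lambda_\bfD=\Lambda_\bfR=\Delta$, for which all six endpoints in \eqref{eq:ordered} are eigenvalues of $\cP_D^{-1}\cA$.
\end{prop}

\begin{proof}
Take every $\bfM_i=\bfz$, so that $\bfL=\bfI$, and let $\bfE=\diag(1/\Delta,1/\delta)$. Let the other matrices be block diagonal, with the following block at each time:
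\begin{gather*}
\bfD_i=\diag(1,\kappa),\qquad \bfR_i=\bfI,\qquad
\bfH_i=\diag\Big(\sqrt{\Lambda_\bfS-1},\ \sqrt{(\lambda_\bfS-1)/\kappa}\Big),\\
\widehat\bfD_i=\bfE\bfD_i,\qquad \widehat\bfR_i=\bfE,\qquad
\widehat\bfL_i=\begin{pmatrix}0&\lambda_\bfL^{-1/2}\\ \Lambda_\bfL^{-1/2}&0\end{pmatrix}.
\end{gather*}
Then $\widehat\bfL_i^\top\widehat\bfL_i=\diag(1/\Lambda_\bfL,1/\lambda_\bfL)$, and the blocks of the three Schur complement matrices are
\[
\widetilde\bfS_i=\diag(1,1/\kappa),\qquad
\bfS_i=\diag(\Lambda_\bfS,\lambda_\bfS/\kappa),\qquad
\widehat\bfS_i=\diag\big(1/(\kappa\Lambda_\bfL),\,1/\lambda_\bfL\big).
\]
Thus \eqref{eq:hyp} holds, and $\widehat\bfS_i^{-1}\bfS_i=\diag(\Sigma,\sigma)$. Every block of $\cA$ and $\cP_D$ is a diagonal matrix, so the odd and even coordinates decouple. The preconditioner equals $\cP_{\Delta,\Sigma}$ on the odd coordinates and $\cP_{\delta,\sigma}$ on the even ones. Step 2 of the previous proof, applied to each half, gives the six eigenvalues.
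\end{proof}

\begin{remark}
The matrix $\widehat\bfL$ in Proposition~\ref{prop:sharp} is permitted by the theorem, but it is not one of the block bidiagonal approximations used in \cite{TP21}. Better bounds may hold for those particular choices.
\end{remark}

\begin{remark}
The improvement over \eqref{eq:TP} can be seen in the Lorenz 96 data of \cite[Tables 2 and 3]{TP21}. For the model approximation $\bfL_M$ studied there, the row with $\widehat\bfR=\bfR$ gives $\sigma\approx0.2087$. The two inexact choices $\bfR_{block}$ and $\bfR_{RR}$ have $\delta=0.7886$ and $\delta=0.2908$, and the reported upper bounds on the negative eigenvalues are $-0.1233$ and $-0.0574$. Evaluating $r_-(\delta,\sigma)$ from these rounded figures gives about $-0.171$ and $-0.141$. The computed eigenvalue reported for both cases is $-0.1773$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have given a short, complete proof of the eigenvalue bounds of Tabeart and Pearson for SPD block diagonal preconditioning of weak-constraint 4D-Var. Its main features are as follows.
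\begin{itemize}
\item The three intervals come from one comparison with two rescaled ideal preconditioners. The only tools are the Courant--Fischer theorem and a block determinant.
\item The intervals contain, in order, the lowest $s(N+1)$, the next $p(N+1)$ and the highest $s(N+1)$ eigenvalues. The negative interval is narrower than the original one when $\delta<\Delta$.
\item All six endpoints can be attained at once if $\widehat\bfL$ may be any nonsingular matrix. A further improvement of these endpoints must therefore use more information than $\delta$, $\Delta$, $\lambda_\bfS$, $\Lambda_\bfS$, $\lambda_\bfL$, $\Lambda_\bfL$ and $\kappa(\bfD)$.
\end{itemize}

\end{document}
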